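# Balancing the budget of a Pareto-improving optimal toll and subsidy scheme is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

This paper studies the maximum revenue of a link-based toll and subsidy scheme (TSS) that is system-optimal and Pareto-improving, for fixed demands, identical travelers and nonnegative generalized link costs. Xiao and Zhang (2014) stated that this revenue is given by a balanced transportation problem. We show that the statement is false, and we classify the difficulty of the problem for every pattern of nonzero entries in the origin-destination (OD) matrix. Graph searches suffice when there is one origin, one destination, at most two OD pairs, or three OD pairs of which two share an origin or a destination. For every other pattern, including the 2×2 matrix, deciding whether the scheme can pay for itself is as hard as general linear programming under nearly linear-time reductions, even with affine link times. With three OD pairs on an acyclic network, it is equally hard to distinguish a surplus of almost one third of total travel cost from a deficit of almost all of it. A seven-link example shows that the transportation test errs in both directions.

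Keywords: *toll and subsidy; Pareto-improving; self-sustainable; OD pattern; linear programming; lower bound.*

## 1. Introduction

It has been understood since Pigou (1920) and Beckmann et al. (1956) that marginal-cost tolls lead selfish travelers to the system optimum. With fixed demands, many other toll vectors do the same. Hearn and Ramana (1998) described them by linear constraints, and Dial (1999, 2000) gave specialized algorithms for selecting one of minimum revenue.

Efficient tolls can leave travelers worse off. Lawphongpanich and Yin (2010) therefore sought Pareto-improving tolls, without insisting on optimal flows. Guo and Yang (2010) and Jalota et al. (2021) combined tolls with refunds, which require the operator to know something about each traveler or trip.

Xiao and Zhang (2014) proposed paying the compensation anonymously, through subsidies on links. They proved that a network with one origin or one destination has a system-optimal, Pareto-improving and revenue-neutral TSS, if generalized link costs may be negative. For several origins they required nonnegative generalized costs and posed the maximum-revenue problem with Pareto-improving constraints (MRPI). Their Theorem 2 identifies its dual with a transportation problem built from the trip totals and the no-toll OD costs. If this were correct, a planner could tell from the OD tables whether outside funding is needed.

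The closest lower bounds concern other problems. Toll design is NP-hard when only some links can be priced (Hoefer et al., 2008), but the MRPI problem prices all links and is a linear program. Itai (1978) reduced linear programming to directed two-commodity flow, and Ding et al. (2022) made the reduction nearly linear in size. Those reductions use a capacity on each link, whereas the MRPI problem has only one numerical bound per OD pair. Systems of prescribed shortest paths have been studied by Bodwin (2019) and Cizma and Linial (2020). The idea of classifying a network problem by its terminal pairs is taken from Fortune et al. (1980) and from multiflow theory (Hirai and Koichi, 2011).

This paper addresses three questions. Is the transportation test correct? If not, can another shortcut avoid general linear programming? And can the required subsidy at least be estimated? After two preliminary reductions, we solve the problem by graph search for single-origin, single-destination and some small OD patterns (Theorem 1). We then show that a network with two origins and two destinations can encode any linear program (Theorem 2), and give a numerical counterexample to the test. Finally, we show that with three OD pairs even the crudest estimate is as hard as linear programming (Theorem 3). These results cover every OD pattern (Theorem 4). The lower bounds are relative ones: the problem remains solvable in polynomial time, but a fast algorithm for any hard pattern would solve all linear programs at essentially the same speed.

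## 2. Definitions

Let $G=(N,A)$ be a directed network without isolated nodes, in which parallel links are allowed. Each OD pair $w\in W$ joins two distinct nodes and has demand $d_w>0$. The time $t_\ell(x_\ell)$ of link $\ell$ is nonnegative, strictly increasing and convex.

Bars denote the no-toll equilibrium (NTE) and tildes the system optimum (SO). The NTE costs of the OD pairs form the vector $\bar\mu$, and the total travel costs are $\overline{TC}=d^T\bar\mu$ and $\widetilde{TC}=\tilde t^T\tilde x$. A flow is an NTE exactly when its routes are shortest under the times it produces. For affine times, a flow is SO exactly when its routes are shortest under the marginal costs $t_\ell+x_\ell t'_\ell$ (Beckmann et al., 1956).

Fix a decomposition of $\tilde x$ into flows on simple paths, called the *used routes*. We identify a TSS $\rho$ with its generalized link costs $\theta=\tilde t+\rho$. As in constraint (40) of Xiao and Zhang, we require $\theta\ge0$. Let $\mu_w(\theta)$ be the shortest distance for pair $w$.

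The TSS is *SO* if every used route is shortest. This is equivalent to $\theta^T\tilde x=d^T\mu(\theta)$, so it does not depend on the decomposition. The TSS is *Pareto-improving* (PI) if $\mu(\theta)\le\bar\mu$. The set $K=\{\mu(\theta):\theta\text{ is SO}\}$ is a convex cone that depends only on the graph and the used routes. The MRPI problem is to find

$$R^*=\max\{d^T\mu:\mu\in K,\ \mu\le\bar\mu\}-\widetilde{TC}.\tag{1}$$

Because $\theta$ can be scaled down, an SO, PI and revenue-neutral TSS exists exactly when $R^*\ge0$. Moreover,

$$-\widetilde{TC}\le R^*\le\overline{TC}-\widetilde{TC},\tag{2}$$

and the upper bound is attained exactly when $\bar\mu\in K$.

The input includes $\bar\mu$, $\widetilde{TC}$, and the links used from each origin and to each destination. Thus none of our lower bounds comes from the difficulty of traffic assignment.

A *pattern* is a nonempty set of cells of the OD matrix, viewed as the edges of a bipartite graph between origins and destinations. An instance *fits* a pattern if its OD matrix vanishes outside these cells after renaming rows and columns. A *star* is a pattern within one row or one column. Reversing all links and trips transposes the pattern and leaves (1) unchanged.

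We call a decision problem *LP-hard* if the feasibility of any system $Bz=b$, $z\ge0$, whose nonzero integer data occupy $L$ bits, can be reduced to one instance with $O(L)$ links in time $L(\log L)^{O(1)}$. By duality, such systems express general linear programs.

## 3. Two preliminary reductions

### 3.1 From schemes to node labels

Two changes to a network leave $K$ unchanged. The first is adding unused links, which can be given a very large cost. The second is adding a used route for pair $w$ that consists of new links and has only new interior nodes. Such a route can be given total cost $\mu_w(\theta)$. Conversely, in both cases an SO scheme of the larger network restricts to an SO scheme of the smaller one with the same OD costs.

Now suppose that there are two origins $s,s'$. Let $A_1,A_2$ be the sets of links on their respective used routes. A *labeling* is a pair of real functions $p,q$ on $N$ such that, with $r=p-q$,

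$$\begin{aligned}&p\text{ and }r\text{ do not decrease along any link of }A_1,\\&q\text{ and }-r\text{ do not decrease along any link of }A_2.\end{aligned}\tag{3}$$

Its *cost vector* has entry $p(e)-p(s)$ for a pair $(s,e)$, and $q(e)-q(s')$ for a pair $(s',e)$.

**Lemma 1.** *The cone $K$ is the set of cost vectors of labelings.*

*Proof.* Write $\Delta$ for the increase along a link. Given an SO scheme, let $p$ be the distance from $s$, truncated at the largest OD cost from $s$. Define $q$ in the same way from $s'$. Then $\Delta p\le\theta$ and $\Delta q\le\theta$ on all links, with equality on $A_1$ and $A_2$ respectively. This gives (3).

Given a labeling, put $\theta=\max(0,\Delta p,\Delta q)$. The same inequalities and equalities hold, so all used routes are shortest and have the stated costs. □

### 3.2 From linear programs to additions

An *additive system* has unknowns $z_1,\dots,z_k\in[0,1]$, the equation $z_1=1$, and equations of the form $z_a+z_b=z_c$, where indices may coincide. The next lemma is standard; see Itai (1978) and Průša and Werner (2013) for the technique.

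**Lemma 2.** *A system $Bz=b$, $z\ge0$ of $L$ bits can be converted in nearly linear time into an additive system with $O(L)$ unknowns and equations that is solvable exactly when the original system is.*

*Proof.* By Cramer's rule, a solvable system has a solution with entries at most $2^{O(L)}$. Produce $2^{-h}$ from $z_1$ by $h$ halvings, and replace $b$ by $2^{-h}b$. Move negative terms to the opposite side of each equation. Form each term by doublings and additions, following the binary digits of its coefficient, and add the terms one at a time. An unknown satisfying $z+z=z$ supplies the zero needed to equate the two sides. If $h$ is a sufficiently large multiple of $L$, all intermediate values for the scaled solution lie in $[0,1]$. □

## 4. The case of stars and small patterns

### 4.1 One origin or one destination

With one origin $s$, Lemma 1 applies with $A_2$ empty and $q=0$. The only condition is that $p$ does not decrease along used links. Every such $p$ is, up to a constant, a nonnegative combination of its threshold functions. Hence $K$ is generated by 0–1 vectors.

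Put $p(s)=0$. For every other node $u$ on a used route, let $p(u)$ be the least NTE cost of a destination reachable from $u$ by used links. This labeling is PI, and no PI labeling gives any destination a larger cost. It therefore solves (1). To compute it, search backward from the destinations in increasing order of $\bar\mu$, never revisiting a node. The case of one destination follows by reversal.

### 4.2 Three OD pairs with two origins

Consider pairs $(s,a)$, $(s,b)$ and $(s',e)$ with $s\ne s'$. Other terminals may coincide. In particular, $a=b$ covers the case of two OD pairs.

**Lemma 3.** *For these pairs, $K$ is generated by the cost vectors of labelings with $p,q\in\{0,1\}$.*

*Proof.* Take a labeling with $p(s)=q(s')=0$ and cost vector $(\mu_a,\mu_b,\mu_e)$. Let $N_i$ be the set of ends of links in $A_i$. Then $p\ge0$ on $N_1$ and $0\le q\le\mu_e$ on $N_2$.

First truncate $r$ to the smallest interval containing its values on $N_1\cap N_2$. If this intersection is empty, replace $r$ by $0$. Keep $p$ on $N_1$ and $q$ elsewhere, and recover the other function from $r=p-q$. Neither $p$ on $N_1$ nor $q$ on $N_2$ changes, so (3) and the cost vector are preserved. Now $r$ is largest at $s'$ and smallest at $e$.

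Name $a,b$ so that $\lambda=r(a)\le r(b)$. Put $U=\{r>\lambda\}$ and $D=\{r<\lambda\}$. Then

$$s,a,e\notin U,\qquad s',a,b\notin D.\tag{4}$$

A node of $U\cap N_1$ cannot reach $a$ within $A_1$. It therefore reaches $b$ and has $p\le\mu_b$. If $U$ is nonempty, it contains a node $u\in N_1\cap N_2$, so $\lambda<r(u)\le p(u)\le\mu_b$. If $D$ is nonempty, it also contains a node $u\in N_1\cap N_2$, so $\lambda>r(u)\ge-q(u)\ge-\mu_e$.

Next replace $(p,q)$ by $(\mu_b,0)$ on $U$ and by $(0,\mu_e)$ on $D$. The preceding inequalities show that $r$ remains monotone as required. Links of $A_1$ never leave $U$ or enter $D$, and the bounds on $p$ show that $p$ remains monotone along them. Links of $A_2$ never enter $U$ or leave $D$, and the bounds on $q$ do the same for $q$. By (4), the cost vector is unchanged.

Finally add $\lambda$ to $q$. The labels are now constant on $U$ with $p>q$, constant on $D$ with $p<q$, and satisfy $p=q$ elsewhere. Consequently $(\mathbf 1[p>\tau],\mathbf 1[q>\tau])$ is a labeling for every real $\tau$. Integrating its cost vector over $\tau$ gives $(\mu_a,\mu_b,\mu_e)$. □

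To find the generators, try all of the at most $4^5$ assignments of 0–1 labels to the terminals. Let $G'$ consist of $A_1$ and the reversed links of $A_2$, so that $r$ must not decrease along $G'$. Let $D_0$ be the set of nodes not reachable in $G'$ from a terminal with $r\ge0$. Let $U_0$ be the set of nodes outside $D_0$ that reach no terminal with $r\le0$.

No link of $G'$ enters $D_0$ or leaves $U_0$. Hence a 0–1 labeling that extends the assignment still does so after we put the extreme labels $(0,1)$ on $D_0$ and $(1,0)$ on $U_0$. On the remaining nodes every extension has $p=q$, and this value need only be monotone along the used links between them. Give the value 1 to the nodes reachable by such links from a terminal labeled $(1,1)$, and 0 to the others. An extension exists exactly when this candidate is one.

Problem (1) then has at most seven variables, one per generator, and three upper-bound constraints. We have proved the following.

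**Theorem 1.** *Suppose the pattern is a star, or has at most three edges and does not consist of three disjoint edges. Then $K$ is generated by 0–1 vectors, and the MRPI problem can be solved with $O(|A|+|W|\log|W|)$ arithmetic operations.*

## 5. The case of two origins and two destinations

### 5.1 A network that represents a matrix game

Let $M$ be a nonnegative integer matrix with $n$ columns, none of them zero. Its value as a zero-sum game is

$$v=\max\Big\{\min_i(My)_i:\ y\ge0,\ \sum_jy_j=1\Big\}.$$

We construct a network with origins 1, 2 and destinations 3, 4. Its nodes lie on levels $0,\dots,n$, and each level has one *hub*. Node 1 is the hub of level 0, and node 2 is the hub of level $n$. Node 4 lies on level 0 and node 3 on level $n$. A *level link* joins each hub to every other node of its level.

For each row $i$, list the column indices $j_1\le\dots\le j_h$, repeating $j$ exactly $M_{ij}$ times. Add a *zigzag* path from node 4 to node 1, whose interior nodes are new and lie on the levels

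$$j_1,\ j_1-1,\ j_2,\ j_2-1,\ \dots,\ j_h,\ j_h-1,\ n.$$

Its links alternately ascend and descend. The link set is $A_1\cup A_2$, where links with the same tail and head are identified:

- $A_1$ contains the level links, the ascending zigzag links, and all links $(1,u)$ and $(u,3)$ other than loops.
- $A_2$ contains the level links, the descending zigzag links, and all links $(2,u)$ and $(u,4)$ other than loops.

Pair 13 uses the route $1,u,u',3$ for each $(u,u')\in A_1$. Pair 24 uses the route $2,u,u',4$ for each $(u,u')\in A_2$. Consecutive repetitions of a node are deleted. These routes are simple, since no link of $A_1$ enters 1 or leaves 3, and no link of $A_2$ enters 2 or leaves 4. Pairs 14 and 23 use the level links $(1,4)$ and $(2,3)$. We call this network the *core*.

**Lemma 4.** *Write $Y=\mu_{13}+\mu_{24}-\mu_{14}-\mu_{23}$. The cone $K$ of the core consists of the vectors $\mu\ge0$ with*

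$$\max(\mu_{14},\mu_{23})\le\min(\mu_{13},\mu_{24}),\qquad \mu_{14}\le(1+v)\,Y.\tag{5}$$

*Proof.* Each of $(1,4)$ and $(2,3)$ lies on used routes of both 13 and 24. This gives the first inequality.

For the second, take a labeling with $p(1)=q(2)=0$. Level links belong to both sets, so $r$ has a constant value $\lambda_j$ on level $j$. Since $M$ has no zero column, the descending links give $y_j=\lambda_j-\lambda_{j-1}\ge0$. Also $\sum_jy_j=r(3)-r(4)=Y$. Along zigzag $i$, the label $p$ falls from $\mu_{14}$ to 0. It cannot fall on an ascending link, and on a descending link it falls by no more than $r$ does. Hence $\mu_{14}\le(My)_i+Y$ for all $i$, which implies $\mu_{14}\le(1+v)Y$.

Conversely, let $\mu\ge0$ satisfy (5). Let $y$ be $Y$ times an optimal strategy of the game, and put

$$\lambda_0=\mu_{14}-\mu_{24}\le0,\qquad\lambda_j=\lambda_{j-1}+y_j.$$

Then $\lambda_n=\mu_{13}-\mu_{23}\ge0$. Set $r=\lambda_j$ on level $j$ and $q=\max(0,-\lambda_j)$ at its hub. Set $q(3)=\mu_{23}$ and $q(4)=\mu_{24}$.

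At a zigzag node on level $j$, let $g$ be the total increase of $r$ over the ascending links traversed so far. Set

$$q=\max(0,\ -\lambda_j,\ \mu_{24}-g),\qquad p=\max(\lambda_j,\ 0,\ \mu_{24}-g+\lambda_j).\tag{6}$$

At the start of the zigzag this agrees with the label of node 4. At the end, $g=Y+(My)_i\ge\mu_{14}$, so it agrees with the label of node 1.

On an ascending link, $\lambda_j-g$ is constant and $\lambda_j$ does not decrease, so $p$ does not decrease. On a descending link, $g$ is constant and $\lambda_j$ does not increase, so $q$ does not decrease. Each hub has the least $q$ on its level, so the level links satisfy (3).

Since $g\ge\lambda_j-\lambda_0$, the last term for $p$ in (6) is at most $\mu_{14}$. Thus all nodes satisfy

$$0\le p\le\mu_{13},\qquad0\le q\le\mu_{24},\qquad\lambda_0\le r\le\lambda_n.$$

Nodes 1 and 3 attain the lower and upper bounds on $(p,r)$, and nodes 2 and 4 attain those on $(q,-r)$. The remaining links therefore satisfy (3). The cost vector is $\mu$. □

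Unlike the cones of Theorem 1, this cone records the value of an arbitrary matrix game.

### 5.2 Link times and demands

The equivalence of games and linear programs goes back to Dantzig (1951). We need a sparse version. Take an additive system with $k\ge8$ unknowns, adding idle unknowns if necessary. Let $M$ have $n=2k$ columns, with variables $y_a,y'_a$. Its rows are the linear forms $2y_1$ and $2y_a+2y'_a$ for all $a$, together with

$$2y_a+2y_b+2y'_c\qquad\text{and}\qquad y'_a+y'_b+y_c$$

for each equation $z_a+z_b=z_c$.

We have $v\ge4/n$ exactly when some nonnegative vector of total $k$ makes every row at least 2. Such a vector has $y'_a=1-y_a$, and the other rows then say that $y_1=1$ and $y_a+y_b=y_c$. Thus $v\ge4/n$ exactly when the additive system is solvable.

The value $v$ is a coordinate of a vertex determined by the equation that fixes the total at 1 and by $n$ integer constraints of Euclidean norm below 7. By Hadamard's inequality its denominator is at most $\sqrt n\,7^n\le8^n$. For an unsolvable system, therefore,

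$$4-nv\ge8^{-n}.\tag{7}$$

We next choose marginal costs for the core. On level $j$, put $r=10j$ and

$$q=\begin{cases}2(n-j)&\text{at the hub},\\8(n-j)+29&\text{at interior zigzag nodes},\\8(n-j)+30&\text{at nodes 3 and 4}.\end{cases}$$

The corresponding values of $p$ are $2n+8j$, $8n+2j+29$ and $8n+2j+30$. This is a labeling in which $p$ strictly increases along $A_1$ and $q$ strictly increases along $A_2$. For the last link of a zigzag, this uses $29<2n$. The weights $m_\ell=\max(\Delta p,\Delta q)$ are thus positive integers under which all used routes are shortest, with distances

$$\tilde\mu_{13}=\tilde\mu_{24}=8n+30,\qquad\tilde\mu_{14}=6n+30,\qquad\tilde\mu_{23}=30.$$

The NTE costs will be

$$\bar\mu_{13}=\bar\mu_{24}=\bar\mu_{14}=5n+20,\qquad\bar\mu_{23}=20.\tag{8}$$

Note that $\bar\mu_w<\tilde\mu_w\le1.8\,\bar\mu_w$.

Let $\kappa_w$ be the number of core routes of pair $w$, and let $f_\ell\ge1$ be the number of core routes through link $\ell$. Put $\Gamma=2\sum_w\kappa_w\bar\mu_w$, and give every pair the same demand $d=2\cdot8^n\Gamma$. Add a new *direct link* for each pair $w$. The times on core links and direct links are

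$$t_\ell(x)=m_\ell\Big(0.9+\frac{0.05\,x}{f_\ell}\Big),\qquad t_w(x)=\bar\mu_w+\sigma_w(x-d),\qquad\sigma_w=\frac{\tilde\mu_w-\bar\mu_w}{d-2\kappa_w}.\tag{9}$$

Since $d\ge10\kappa_w$, we have $0<\sigma_wd\le\bar\mu_w$. All times are therefore affine, nonnegative and strictly increasing.

**Lemma 5.** *In this instance, the SO sends one unit on each core route and the rest on the direct links. The NTE costs are (8), and $0\le\overline{TC}-\widetilde{TC}\le\Gamma$.*

*Proof.* At the stated flow, the marginal costs are $m_\ell$ on core links and $\tilde\mu_w$ on direct links. All its routes are shortest under these costs, so it is SO.

Now send all demand on the direct links, which then cost $\bar\mu_w$. A route containing a direct link other than that of pair 23 costs at least $5n+20$. The direct link of pair 23 costs $0.9\tilde\mu_{23}-7$, so any other route for pair $w$ costs at least $0.9\tilde\mu_w-7\ge\bar\mu_w$. This flow is therefore the NTE.

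Counting only direct links and using $\sigma_wd\le\bar\mu_w$, we get

$$\widetilde{TC}\ge\sum_w(d-\kappa_w)(\bar\mu_w-\sigma_w\kappa_w)\ge\overline{TC}-\Gamma.\qquad\square$$

By Section 3.1, the direct links do not change $K$. The vector (8) has $Y=5n$. If the additive system is solvable, then $v\ge4/n$, so Lemma 4 gives $\bar\mu\in K$ and $R^*=\overline{TC}-\widetilde{TC}\ge0$.

Suppose the system is unsolvable. Take any $\mu\in K$ with $\mu\le\bar\mu$, and put $\delta=\sum_w(\bar\mu_w-\mu_w)$. Then

$$\mu_{14}\ge5n+20-\delta,\qquad Y\le5n+4\delta.\tag{10}$$

Substitution in (5) gives $(5+4v)\delta\ge5(4-nv)$. By (7) and $v<1/4$, we obtain $\delta>8^{-n}/2$. The revenue is $\overline{TC}-\widetilde{TC}-d\delta\le\Gamma-d\delta<0$.

Every row of $M$ sums to at most 6, so the network obtained through Lemma 2 has $O(L)$ links. A constant number of its data have $O(L)$ bits, and the others have $O(\log L)$ bits. The whole input can therefore be produced in nearly linear time. This proves the following theorem.

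**Theorem 2.** *Deciding whether an SO, PI and revenue-neutral TSS exists is LP-hard for two origins and two destinations, even with four equal demands and strictly increasing affine link times.*

*Remark.* The problem stays LP-hard, with three origins, if $\theta\ge0$ is replaced by the absence of negative cycles. Add an origin 0 and, for $i=1,\dots,4$, a pair $0i$ with demand $d$ and a link $(0,i)$ with time $x/d$. These trips go directly, at time 1, in both the NTE and the SO. The solvable case extends by giving the new links cost 1.

In the unsolvable case, take an SO and PI scheme, and let $\delta$ be the sum of $\bar\mu_w-\mu_w$ over all eight pairs. Let $\pi$ be the distance from node 0. The costs $\theta-\Delta\pi$ are nonnegative and have the same shortest routes. Their OD costs $\mu_{ij}+\mu_{0i}-\mu_{0j}$ form a vector in the cone of the core, and each is within $\delta$ of (8). So this vector satisfies (10), and the revenue of the original scheme is again negative.

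### 5.3 The other patterns with four OD pairs

Up to transposition, six patterns with four edges are not stars and contain no three disjoint edges. To see this, note that a connected one is a cycle, a path, or a three-edge star with one leaf extended. A disconnected one has exactly two components, and both must be stars. Table 1 realizes all six by attaching to the core, where needed, links $(1',1)$, $(2,2')$, $(3,3')$ and $(4,4')$ with new primed nodes.

**Table 1. The minimal hard patterns with four OD pairs**

| | Pattern | OD pairs |
|---|---|---|
| (a) | cycle | 13, 14, 23, 24 |
| (b) | path | 13′, 14, 23, 24 |
| (c) | two 2-edge stars centered at origins | 13′, 14, 23, 24′ |
| (d) | two 2-edge stars centered on opposite sides | 1′2′, 1′3, 14, 24 |
| (e) | 3-edge star with one leaf extended | 12′, 13, 14, 24 |
| (f) | 3-edge star and a disjoint edge | 12′, 13, 14, 24′ |

Let pair 12 have the single core route $(1,2)$, whose $m$-length is $8n$, and put $\bar\mu_{12}=5n$. A primed pair uses the extended routes of its unprimed pair and has the same $\bar\mu_w$. The attached links have $m_\ell=1$, which raises $\tilde\mu_w$ by at most 2.

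We still have $\bar\mu_w<\tilde\mu_w\le1.8\,\bar\mu_w$, so (9) applies. Lemma 5 holds with the same proof, because a direct link ending at $2'$ cannot serve any other pair.

Every SO scheme restricts to an SO scheme of the core, since $(1,4)$ and $(2,3)$ are parts of used routes. The route $1,2,3$ is shortest, so the core distances also satisfy

$$Y=\mu_{12}+\mu_{24}-\mu_{14}.\tag{11}$$

In the solvable case, give the attached links cost 0. All NTE costs are then attained.

In the unsolvable case, no core distance exceeds the cost of the corresponding primed pair. The pairs that enter $Y$ with a negative sign are 14 and 23 in (b) and (c). By (11), only pair 14 does so in (d)–(f). These pairs are unprimed, so (10) holds. Hence the decision problem is LP-hard for each pattern in Table 1.

### 5.4 A numerical example

The network in Table 2 has origins 1, 2, destinations 3, 4, and a demand of 10 for each of the four pairs. The parameter $b$ is 90 or 40.

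**Table 2. A seven-link network**

| Link | Time | NTE flow | SO flow | Optimal $\theta$ |
|---|---|---|---|---|
| (1,3), (2,4) | $10x$ | 10 | 9 | 100 |
| (2,5), (5,3) | $40+x$ | 10 | 11 | 50 |
| (1,4) | $b+x$ | 10 | 12 | 50 |
| (4,5), (5,1) | $92-b+x$ | 0 | 1 | 0 |

At the NTE, pair 23 travels through node 5 and the other pairs go directly. The costs are $\bar\mu_{13}=\bar\mu_{24}=\bar\mu_{23}=100$ and $\bar\mu_{14}=b+10$. The detours $1,4,5,3$ and $2,5,1,4$ each cost 152.

The SO moves one unit onto each detour. Both routes of pairs 13 and 24 then have marginal cost 180, and the route of pair 23 has marginal cost 124. This gives $\widetilde{TC}=3072+10b$.

Adding the costs of the two detours shows that every SO scheme has $2\mu_{14}+\mu_{23}\le\mu_{13}+\mu_{24}$. If the scheme is also PI, then

$$\sum_w\mu_w\le\tfrac32(\mu_{13}+\mu_{24})+\tfrac12\mu_{23}\le350.$$

The last column of Table 2 attains this bound for both values of $b$, so $R^*=3500-\widetilde{TC}$. The transportation problem has row and column totals 20, and its value is $20\min(200,\,b+110)$.

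**Table 3. The transportation test compared with the true revenue**

| $b$ | $\widetilde{TC}$ | Transportation value | Predicted revenue | True $R^*$ |
|---|---|---|---|---|
| 90 | 3972 | 4000 | +28 | −472 |
| 40 | 3472 | 3000 | −472 | +28 |

Thus the test in Theorem 2 of Xiao and Zhang is neither sufficient nor necessary. The error lies in the passage from their (45) to (47). That step multiplies a vector inequality by the incidence matrix, which has negative entries. It also discards the constraints that record which origin uses which link.

## 6. The case of three disjoint OD pairs

### 6.1 A network that adds

The surplus or deficit in Theorem 2 can be a tiny fraction of total cost. We now make it as large as possible.

Take an additive system and put $z_0=0$. Form a triple $(a,b,c)$ for each equation $z_a+z_b=z_c$. Include also the triples $(a,0,a)$ and $(0,a,a)$ for $0\le a\le k$.

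The OD pairs are $(s_i,e_i)$ for $i=1,2,3$, with six distinct ends. There are nodes $\alpha_a,\beta_a,\gamma_a$ for $0\le a\le k$, where $\alpha_0=s_1$. For each triple $(a,b,c)$, add a node $u$ and the following used routes, deleting the repeated node when $c=0$:

- for pair 1, the route $s_1,\alpha_c,u,\gamma_a,e_1$;
- for pair 2, the route $s_2,\beta_b,u,\gamma_a,e_2$;
- for pair 3, the routes $s_3,\alpha_c,u,e_3$ and $s_3,\beta_b,u,e_3$.

Pair 3 also uses the route $s_3,\alpha_1,e_1,e_3$. The network consists of the links on these routes.

**Lemma 6.** *If the additive system is solvable, then $(1,1,0)\in K$. Otherwise every $\mu\in K$ satisfies $\mu_1\le4\cdot3^{k+1}\mu_3$.*

*Proof.* Given a solution, put cost $z_a$ on the links $(s_1,\alpha_a)$, $(s_2,\beta_a)$ and $(\gamma_a,e_2)$. Put cost $1-z_c$ on the link $(u,\gamma_a)$ of triple $(a,b,c)$, and cost 0 elsewhere. Every path for pair 1 or 2 costs 1, and every used route of pair 3 costs 0.

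For the second statement, take any SO scheme, and let $p,q$ be the distances from $s_1,s_2$. For each triple define

$$E(a,b,c)=p(\gamma_a)-q(\gamma_a)+q(\beta_b)-p(\alpha_c).$$

Pairs 1 and 2 share the link $(u,\gamma_a)$, so $E(a,b,c)=\theta_{\alpha_cu}-\theta_{\beta_bu}$. Both of these links lie on used routes of pair 3, and hence $|E(a,b,c)|\le\mu_3$. Since $p(\alpha_0)=0$,

$$p(\alpha_a)+p(\alpha_b)-p(\alpha_c)=E(a,b,c)-E(a,0,a)-E(0,b,b)+E(0,0,0).$$

We also have $0\le p(\alpha_a)\le\mu_1\le p(\alpha_1)+\mu_3$, where the last inequality uses the link $(\alpha_1,e_1)$. If $\mu_1>0$, the point $z_a=p(\alpha_a)/\mu_1$ therefore lies in $[0,1]^k$ and violates no equation by more than $4\mu_3/\mu_1$.

For an unsolvable system, the least possible maximum violation is positive. It is a coordinate of a vertex of a polyhedron in $\mathbb R^{k+1}$, with integer data and constraint rows of norm below 3. By Hadamard's inequality it is at least $3^{-(k+1)}$. □

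### 6.2 Link times and demands

Add two parallel links $(s_1,e_1)$, called *steep* and *flat*, a link $(s_2,e_2)$, and a route $s_2,o,e_2$ through a new node $o$. All of these will be used at the SO. Add also the links $(s_3,o)$ and $(e_2,e_3)$, which will not be used. By Section 3.1, $K$ is unchanged.

Assign heights to the nodes as follows.

| Nodes | $s_2$ | $s_3,o$ | $s_1$ | other $\alpha_a$, all $\beta_a$ | all $u$ | all $\gamma_a$ | $e_1$ | $e_2,e_3$ |
|---|---|---|---|---|---|---|---|---|
| Height | −14 | 0 | 1 | 2 | 3 | 4 | 5 | 6 |

Let $m_\ell$ be the gain in height along link $\ell$. It is zero on the two unused links and positive elsewhere, and the network is acyclic.

Let $\kappa_i$ count the routes of pair $i$ in Section 6.1. Fix $\eta\le1/10$ with $1/\eta$ a positive integer, and put

$$F=\frac{3^{k+1}(\kappa_1+\kappa_2+\kappa_3)}{\eta},\qquad d_1=\frac F\eta,\qquad d_2=6(F+\kappa_2),\qquad d_3=\kappa_3.$$

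Define a flow $f$ that sends one unit on each route of Section 6.1. Pair 2 sends a further $F$ through $o$ and $5(F+\kappa_2)$ on $(s_2,e_2)$. Pair 1 sends $d_1/(2-2\eta)$ on the steep link and its positive remainder on the flat link. The times are

$$t_\ell(x)=\begin{cases}m_\ell x/(2f_\ell)&\text{on the steep link, }(s_2,e_2)\text{ and }(o,e_2),\\3x/F&\text{on the two unused links},\\m_\ell\big(1-\eta+\eta x/(2f_\ell)\big)&\text{elsewhere}.\end{cases}$$

At $f$, every marginal cost equals $m_\ell$. All paths with the same ends then have equal marginal cost, so $f$ is SO.

At the NTE, each pair uses a single route:

- Pair 1 uses the steep link, at cost $4(1-\eta)$. Its other routes cost at least this much even when empty.
- Pair 2 uses $(s_2,e_2)$, at cost 12. Its other routes begin with a link costing at least $14(1-\eta)>12$.
- Pair 3 uses $s_3,o,e_2,e_3$, at cost $9\kappa_3/F\le\eta$. Its other routes begin with a link costing at least $1-\eta$.

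At the SO, the steep and flat links each carry $(\frac12+O(\eta))d_1$ travelers, at times 2 and $4-2\eta$. There are $O(\eta d_1)$ other travelers, each with time at most 20. Thus, with absolute implied constants,

$$\overline{TC}=(4+O(\eta))d_1,\qquad\widetilde{TC}=(3+O(\eta))d_1.$$

No link enters $s_2$ or $s_3$. Charging only the links that leave one of these nodes shows that $(0,1,0)$ and $(0,0,1)$ belong to $K$. If the system is solvable, Lemma 6 and $\bar\mu_2\ge\bar\mu_1$ now give $\bar\mu\in K$.

If the system is unsolvable, every SO and PI scheme has

$$\mu_1\le4\cdot3^{k+1}\cdot9\kappa_3/F\le36\eta,$$

and hence $d^T\mu=O(\eta d_1)$.

As before, the network has $O(L)$ links. For fixed $\eta$, a constant number of its data have $O(L)$ bits and the others have $O(\log L)$ bits. Choosing $\eta$ small enough proves the following.

**Theorem 3.** *Fix $0<\varepsilon<1/3$. On acyclic networks with three disjoint OD pairs and strictly increasing affine link times, it is LP-hard to distinguish the following cases:*

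*i) some SO scheme keeps every OD cost at its NTE value and earns at least $(\frac13-\varepsilon)\widetilde{TC}$;*

*ii) every SO and PI scheme needs an external subsidy of at least $(1-\varepsilon)\widetilde{TC}$.*

This gap cannot be widened. For affine times, $\overline{TC}\le\frac43\widetilde{TC}$ (Roughgarden and Tardos, 2002). By (2), every such instance has $-1\le R^*/\widetilde{TC}\le\frac13$.

### 6.3 The classification

Consider a pattern not covered by Theorem 1. If it contains three disjoint edges, Theorem 3 applies. Otherwise it has at least four edges and is not a star. Being bipartite, it then has two disjoint edges. These and any two further edges form a pattern of Table 1 or its transpose. This completes the classification.

**Theorem 4.** *Let $H$ be a pattern, and require nonnegative generalized link costs.*

*i) If $H$ is a star, or has at most three edges and does not consist of three disjoint edges, then the MRPI problem for instances that fit $H$ is solvable with $O(|A|+|W|\log|W|)$ arithmetic operations.*

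*ii) For every other $H$, deciding whether an instance that fits $H$ has an SO, PI and revenue-neutral TSS is LP-hard, even with strictly increasing affine link times.*

## 7. Conclusions

This paper determines, pattern by pattern, when the budget of an optimal Pareto-improving TSS can be computed without general linear programming. There are two main findings. First, the transportation formula fails for the smallest full OD matrix with several origins and destinations, and any exact replacement must be able to solve arbitrary linear programs. Only stars and the small patterns of Theorem 1 escape this lower bound. Second, with three disjoint OD pairs, it is equally hard to tell apart the two ends of the range of possible revenues.

Three extensions remain open.

1. *Restricted networks.* The constructions are not required to be planar, and they use demands with $O(L)$ bits. Planarity or moderate demands might allow faster approximation.

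2. *Approximation with two origins.* Theorem 2 concerns the exact answer, while the extreme gap of Theorem 3 uses three origins. We do not know how well the revenue can be approximated quickly with two origins and many destinations.

3. *Nearly optimal flows.* Our lower bounds require the SO to be implemented exactly. Allowing a small loss of efficiency lets the planner change the used routes, and leads to a different problem.
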